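# Covert Cycle Stealing with Spare Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willie sends a Poisson stream of jobs of rate $\lambda$ to $k\ge2$ servers fed by one first-in first-out queue, and records when each job arrives and leaves. Alice wants to run her own jobs on these servers without his noticing. Service times are exponential, with rate $\mu_1$ for Willie and $\mu_2$ for Alice, and $\lambda<k\mu_1$. For one server and a particular insertion policy, Jiang, Nain and Towsley found that the square root law breaks down at $\mu_1=2\mu_2$, whatever the load. We ask whether spare capacity helps Alice. We determine, up to constant factors and over all causal policies, how many jobs she can complete covertly in time $n$. If $\lambda>(k-1)\mu_1$, the orders are those of a single server. If $\lambda<(k-1)\mu_1$, the phase transition moves to a larger, finite value of $\mu_1/\mu_2$ that depends on the load. Past it, the throughput is $n^\gamma$ times an explicit power of $\log n$, with $\mu_2/\mu_1<\gamma<1/2$. The critical ratio has a nondegenerate limit under square-root staffing.

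**Keywords:** Cycle stealing; Covert communication; Multi-server queue.

## 1 Introduction

Willie has been promised the exclusive use of a pool of servers. Alice slips her own jobs into his first-in first-out (FIFO) queue, and a job that has started cannot be interrupted. Willie tries to detect her from the arrival and departure times of his jobs. If he has more servers than he needs, can she steal more from him?

For a single server the answer seems to be no. Jiang, Nain and Towsley [8] let Alice insert a job at random whenever one of Willie's busy periods ends. With exponential service rates $\mu_1$ (Willie) and $\mu_2$ (Alice), her covert throughput over $n$ busy periods has order

$$
\sqrt n\ \text{ if }\mu_1<2\mu_2,\qquad \sqrt{n/\log n}\ \text{ if }\mu_1=2\mu_2,\qquad n^{\mu_2/\mu_1}\ \text{ if }\mu_1>2\mu_2. \tag{1}
$$

Willie's arrival rate $\lambda$ is absent from (1). An almost idle server gives Alice the same order as an almost saturated one.

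We study the same problem in a stable M/M/$k$ queue, with offered load $a=\lambda/\mu_1$, and allow Alice every causal policy. The load stays irrelevant as long as Willie cannot do without any one server: for $a>k-1$ the orders are again (1). For $a<k-1$ the threshold, the exponent and the logarithmic factors all change. With two servers and $a<1$, the order is $\sqrt n$ if and only if

$$
\frac{\mu_1}{\mu_2}\le\frac{2}{2\sqrt a-a}.
$$

For instance, when $a=1/4$ and $\mu_1=4\mu_2$, the order $n^{1/4}$ in (1) becomes $n^{2/5}(\log n)^{9/10}$ with a second server. No fixed number of servers removes the phase transition. In large systems, it takes on the order of $\sqrt a$ spare servers to move it.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes a policy for Alice and a statistic for Willie. The results are stated in Section 5 and proved in Sections 7–9, using two estimates given in Section 6. Section 10 considers a warden who only counts his jobs, and Section 11 concludes.

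We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. The letter $C$ stands for positive constants that depend only on the parameters of the queue and may change from line to line. The notation $f\asymp g$ means $g/C\le f\le Cg$ for large arguments.

## 2 Related work

The covertness criterion and the square root law for communication are due to Bash, Goeckel and Towsley [1]. The closest work to this paper is [8], which introduced the model and proved (1). Its analysis rests on the independence of Willie's busy periods. That independence is lost with several servers, because one Alice job can outlast many busy periods.

Yardi and Bodas [15] and Sahithi, Yardi and Ravi [13] consider Poisson insertions into an M/M/1 queue in which both parties have the same service rate and Willie is told the size or duration of each busy period. A square root law and its constants are obtained in [13]. A bufferless server is treated in [16]. Both [13] and [16] list multi-server versions of their models as future work. With equal service rates, the transition studied here does not arise. Kuang and Mendelson [11] study how to learn of a slowdown in parallel queues from congestion data, which is a different problem from bounding an intruder's throughput.

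Our detector is built on a variant of the Shiryaev–Roberts statistic [12, 14], which was used as a warden's test in [7]. The exponent is decided by a competition between a pole and a branch point of a transform. This mechanism is familiar from the spectrum of the M/M/$k$ queue [4, 9] and from pinning models [5].

## 3 Model and Background

We make the following assumptions.

1. There are $k\ge2$ identical servers and one FIFO queue, empty at time $0$. No server idles while a job waits, and no job is preempted.
2. Willie's arrivals form a Poisson process of rate $\lambda\in(0,k\mu_1)$.
3. Service times are independent and exponential, with rate $\mu_1$ for Willie and $\mu_2$ for Alice. Both parties know $k,\lambda,\mu_1,\mu_2$.
4. Willie sees the arrival and departure time of each of his jobs during $[0,n]$, and nothing else.
5. Alice's policy is causal. She may use the whole past and private randomness, but not future arrivals or the service times of unfinished jobs. She may insert batches, with finitely many jobs in any bounded interval.

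Here $n$ is a length of time. In Alice's absence the number of busy periods grows linearly in $n$, so our orders are comparable with (1). We choose the time unit so that $\mu_1=1$, and put

$$
a=\lambda/\mu_1,\qquad \nu=\mu_2/\mu_1,\qquad c=k-1 .
$$

Under $H_0$ Alice inserts nothing, and under $H_1$ she follows her policy. The corresponding laws are $\mathbb P_0$ and $\mathbb P_1$. Let $\mathrm{TV}_n$ be the total variation distance between the two laws of Willie's observation. The smallest possible sum of his false alarm and missed detection probabilities is $1-\mathrm{TV}_n$.

Let $J_n$ be the number of Alice jobs completed by time $n$. Its mean is a poor measure for unrestricted policies, since Alice can make the mean linear in $n$ by flooding the queue with a small fixed probability. We therefore say that the *covert throughput has order $T(n)$* if the following hold for every $\epsilon>0$.

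* **Achievability.** There are $\delta>0$ and policies such that $\limsup_n\mathrm{TV}_n\le\epsilon$ and $\mathbb P_1(J_n\ge\delta T(n))\to1$.
* **Converse.** There is $K<\infty$ such that, for all large $n$, Willie has a test with false alarm probability at most $\epsilon$ that satisfies
$$\mathbb P_1\big(H_0\text{ is accepted and }J_n\ge KT(n)\big)\le\epsilon$$
for every policy.

Let $N_t$ be the number of Willie jobs in the system and $A_t$ the number of Alice jobs in service. By FIFO, the Willie jobs in service are the oldest $N_t\wedge(k-A_t)$ ones. The system can thus be built from independent Poisson processes:

* $\Pi_0$, of rate $a$, gives Willie's arrivals.
* For $1\le j\le k$, a point of $\Pi_j$, of rate $1$, removes the $j$-th oldest Willie job if that job is in service.
* For $1\le j\le k$, a point of $\Pi'_j$, of rate $\nu$, removes the Alice job on server $j$, if there is one.

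The filtration $(\mathcal F_t)$ is generated by these processes and Alice's private randomness.

## 4 Insert-When-Empty Policy

### 4.1 Alice's policy

Alice keeps a private Poisson clock of rate $q$. She inserts one job whenever the clock rings and the system holds no job of either party. We call this the *Insert-When-Empty* (IWE) policy. It is a continuous-time relative of the policies in [8].

**Lemma 4.1.** *There is $\delta_0>0$ such that, under IWE with $q\to0$ and $nq\to\infty$, we have $\mathbb P_1(J_n\ge\delta_0nq)\to1$.*

*Proof.* The times at which the system empties divide time into independent, identically distributed (iid) cycles. A cycle consists of an exponential empty period of rate $a+q$ followed by a nonempty period, which Alice opens with probability $q/(a+q)$.

Given who opens it, the nonempty period has a law that does not depend on $q$. Its mean is finite, because Alice's job sees $a/\nu$ arrivals on average and the M/M/$k$ queue empties from state $i$ in mean time $O(i)$. Cycle lengths are therefore stochastically bounded by a fixed integrable variable. So, with probability tending to one, the first $\lfloor n/C\rfloor$ cycles end by time $n$. The number of these cycles that Alice opens is binomial with mean of order $nq$. ∎

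### 4.2 Willie's detector

Call a departure a *certificate* if the departing Willie job leaves $k-1$ older Willie jobs behind. Willie can recognize certificates, and each one proves that he held all $k$ servers just before it. Let $Q_t$ count the certificates, and put

$$
\chi_t=\mathbf 1\{N_t\ge k\},\qquad X_t=\int_0^t(\chi_s-\nu)\,ds .
$$

Under any policy, $Q$ has $\mathcal F_t$-intensity $\chi_t\mathbf 1\{A_t=0\}$.

Willie computes a process $R_t\ge1$ that starts at $1$, is reset to $1$ at each certificate, and otherwise satisfies

$$
R_t'=\nu+(\chi_t-\nu)R_t. \tag{2}
$$

If $\zeta$ is the time of the last certificate up to $t$, or $0$ if there is none, then

$$
R_t=e^{X_t-X_\zeta}+\nu\int_\zeta^t e^{X_t-X_s}\,ds. \tag{3}
$$

The next lemma shows that $R$ controls every test against IWE.

**Lemma 4.2.** *Under IWE,*
$$
\mathrm{TV}_n\le5\Big(\mathbb E_0\int_0^n\big(1\wedge (qR_t/\nu)\big)^2dt\Big)^{1/3}.
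$$

*Proof.* Willie's observation is a point process marked by "arrival" or by the rank of the departing job. Here $A_t\in\{0,1\}$, so only the intensity of certificates depends on $A_t$.

Let $L^i_t$ be the density, with respect to $\mathbb P_0$, of the measure $\mathbb P_1(\text{observation on }[0,t]\in\cdot\,,\ A_t=i)$. Initially $L^0=1$ and $L^1=0$. Between certificates, the forward equations of this partially observed Markov chain (see [2]) are

$$
(L^0)'=-q\mathbf 1\{N=0\}L^0+\nu L^1,\qquad (L^1)'=q\mathbf 1\{N=0\}L^0+(\chi-\nu)L^1 .
$$

At a certificate, $L^1$ drops to $0$ and $L^0$ is unchanged. The likelihood ratio $L=L^0+L^1$ and the posterior probability $p=L^1/L$ therefore satisfy

$$
dL_t=L_{t-}p_{t-}(\chi_t\,dt-dQ_t),\qquad p'=q\mathbf 1\{N=0\}(1-p)+(\chi-\nu)p-\chi p^2,
$$

with $p=0$ after each certificate. Comparison with (2) gives $p\le1\wedge(qR/\nu)$.

Under $\mathbb P_0$, $L$ is a martingale with $d\langle L\rangle_t\le L_t^2p_t^2dt$. Put $\mathcal E=\mathbb E_0\int_0^np_t^2dt$, and stop $L$ when $|L-1|\ge\eta$, where $0<\eta\le1$. Before that time $L\le2$. By Chebyshev's inequality, stopping occurs by time $n$ with probability at most $4\mathcal E/\eta^2$. Hence

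$$
\mathrm{TV}_n=\mathbb E_0(1-L_n)^+\le\eta+4\mathcal E/\eta^2 .
$$

Taking $\eta=\mathcal E^{1/3}$ gives

$$
\mathrm{TV}_n\le5\,\mathcal E^{1/3}, \tag{4}
$$

a bound that is trivial if $\mathcal E>1$. ∎

## 5 Main Results

While one Alice job is in service, Willie is left with an M/M/$c$ queue. Let $\hat{\mathbb P}_i$ be the law under which $N$ is this queue, with arrival rate $a$, service rate $1$ and $N_0=i$.

Suppose $a\le c$. Let $\tau$ be the passage time of this queue from $k$ to $c$, and $\tau'$ its passage time from $c$ to $k$. Put

$$
g=(\sqrt c-\sqrt a)^2,\qquad g'=(\sqrt c+\sqrt a)^2 .
$$

Since $\tau$ is an M/M/1 busy period [10],

$$
B(w):=\hat{\mathbb E}\,e^{w\tau}=\frac{a+c-w-\sqrt{(g-w)(g'-w)}}{2a}\quad(w\le g),\qquad B(g)=\sqrt{c/a}. \tag{5}
$$

For $s\ge0$ we also have

$$
I(s):=\hat{\mathbb E}\,e^{-s\tau'}=\frac{h_c(s)}{h_k(s)},\qquad h_j(s)=\sum_{i=0}^j\binom ji\frac{s(s+1)\cdots(s+i-1)}{a^i}. \tag{6}
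$$

Indeed, for $s>0$, $h_j(s)=\mathbb E(1+G_s/a)^j$ with $G_s$ a standard gamma variable of shape $s$. Integration by parts gives $a(h_{j+1}-h_j)-j(h_j-h_{j-1})=sh_j$. Thus $e^{-st}h_{N_t}(s)$ is a bounded martingale until $N$ hits $k$, and (6) follows.

For $\nu<1$ define

$$
D(z)=B\big(z-\nu(1+z)\big)\,I\big(\nu(1+z)\big),\qquad 0\le z\le z_*:=\frac{\nu+g}{1-\nu}.
$$

This function is a mixture of exponentials in $z$, hence convex, and $D(0)<1$. For $\nu<1$ we define $\alpha$, $\gamma$ and $\kappa$ by the following table. For $\nu\ge1$ we set $\gamma=1$.

| Regime | $\alpha$ | $\gamma=\alpha/(1+\alpha)$ | $\kappa$ |
|---|---|---|---|
| $a>c$ | $\nu/(1-\nu)$ | $\nu$ | $0$ |
| $a=c$ | $\nu/(1-\nu)$ | $\nu$ | $1/2$ |
| $a<c$, $D(z_*)<1$ | $z_*$ | $(\nu+g)/(1+g)$ | $3/2$ |
| $a<c$, $D(z_*)=1$ | $z_*$ | $(\nu+g)/(1+g)$ | $1/2$ |
| $a<c$, $D(z_*)>1$ | the root of $D(z)=1$ | $\alpha/(1+\alpha)$ | $0$ |

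When $a<c$ and $\nu<1$ we have $\gamma>\nu$, because $g>0$ and $D(\nu/(1-\nu))=I(\nu/(1-\nu))<1$.

**Proposition 5.1 (Covert throughput and converse).** *Under Assumptions 1–5, the covert throughput has order*

$$
T(n)=\begin{cases}
\sqrt n,&\gamma>1/2,\\[2pt]
\sqrt{n/(\log n)^{(1-\kappa)^+}},&\gamma=1/2,\\[2pt]
n^{\gamma}(\log n)^{\kappa(1-\gamma)},&\gamma<1/2.
\end{cases}
$$

*The IWE policy achieves this order.*

The next result locates the phase transition.

**Proposition 5.2 (Critical ratio).** *There is a finite $r_*=r_*(k,a)$ such that $\gamma$ is larger than, equal to or smaller than $1/2$ according as $\mu_1/\mu_2$ is smaller than, equal to or larger than $r_*$. If $a\ge c$ then $r_*=2$. If $a<c$ then $r_*=2/s_*>2$, where*

$$
s_*=\min\{s\ge(1-g)^+:\ B(1-s)I(s)\le1\}.
$$

*For $k=2$ and $a<1$, we have $r_*=2/(2\sqrt a-a)$, and the order at $\mu_1/\mu_2=r_*$ is $\sqrt n$.*

With two servers, the order at the critical ratio is therefore $\sqrt n$ for $a<1$, $\sqrt n/(\log n)^{1/4}$ for $a=1$, and $\sqrt{n/\log n}$ for $1<a<2$.

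*Remark 1.* When $a<c$, the value $D(z_*)=\sqrt{c/a}\;I\big(\nu(1+g)/(1-\nu)\big)$ decreases from $\sqrt{c/a}$ to $0$ as $\nu$ goes from $0$ to $1$. It crosses $1$ exactly once, and this can produce a second transition. Take $k=2$, $a=1/4$ and $r=\mu_1/\mu_2$.

* For $r\le8/3$, the order is $\sqrt n$.
* For $8/3<r<11+5\sqrt5$, it is $n^\gamma(\log n)^{3(1-\gamma)/2}$ with $\gamma=(r+4)/(5r)$.
* For $r>11+5\sqrt5$, it is a pure power of $n$.

Informally, a long Alice job is betrayed by one long spell of congestion in the second range, and by many short spells in the third.

We now let the system grow as in Halfin and Whitt [6]. For $s>0$, let $m_b(s)$ be the mean of the density on $(0,\infty)$ proportional to $t^{s-1}e^{bt-t^2/2}$.

**Proposition 5.3 (Square-root staffing).** *Let $k\to\infty$ with $(k-a)/\sqrt a\to b\in[0,\infty)$. If $b=0$ then $r_*\to2$. If $b>0$ then $r_*\to2/s(b)$, where*

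$$
s(b)=\inf\Big\{s>(1-b^2/4)^+:\ \tfrac b2-\sqrt{\tfrac{b^2}4-1+s}\le m_b(s)\Big\}\in(0,1).
$$

*Moreover $s(b)\to1$ as $b\to0$, and $s(b)\to0$ as $b\to\infty$.*

## 6 Preliminary results

Let $\sigma$ be exponential with rate $\nu$ and independent of $N$. It represents the service time of an Alice job. For $\nu<1$, $x\ge0$ and $y\ge e$, put

$$
\varphi(x)=e^{-\alpha x}(1+x)^{-\kappa},\qquad V(y)=\int_0^{\log y}e^x\varphi(x)\,dx .
$$

For $\nu\ge1$ put $V\equiv1$.

The first lemma measures the evidence that one Alice job leaves behind. It is proved in Appendix A.

**Lemma 6.1.** *Let $\nu<1$ and fix $0<\theta<1\wedge\sqrt{a/c}$. There is $C$, depending also on $\theta$, such that for all $x\ge0$ and $i\ge0$,*
$$
\hat{\mathbb P}_0(X_\sigma>x)\ge\varphi(x)/C,\qquad \hat{\mathbb P}_i(X_\sigma>x)\le C\theta^{-i}\varphi(x).
$$

The second lemma bounds the evidence that arises by chance. It is proved in Appendix B.

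**Lemma 6.2.** *For all $t\ge0$ and $y\ge e$, we have $\mathbb E_0(R_t\wedge y)^2\le CV(y)$.*

Since $\varphi$ decreases, for $y\ge e$ and $K\ge1$,

$$
y\,\varphi(\log y)\le eV(y),\qquad V(Ky)\le(1+eK)V(y). \tag{7}
$$

The second inequality also holds for $\nu\ge1$. Direct integration gives

$$
V(y)\asymp\begin{cases}1,&\gamma>1/2,\\ (\log y)^{(1-\kappa)^+},&\gamma=1/2,\\ y^{1-\alpha}(\log y)^{-\kappa},&\gamma<1/2.\end{cases}
$$

Using $1-\gamma=1/(1+\alpha)$, we find in all three cases that

$$
y_n:=n/T(n)\quad\text{satisfies}\quad nV(y_n)\asymp y_n^2. \tag{8}
$$

## 7 Proof of Proposition 5.1

Throughout this section $y=y_n$ and $n$ is large.

### 7.1 Achievability

Alice uses IWE with $q=\nu/(Ky)$, where $K\ge1$ is a constant. By Lemmas 4.2 and 6.2, together with (7) and (8),

$$
\mathrm{TV}_n^3\le C\,\frac{nV(Ky)}{(Ky)^2}\le\frac CK .
$$

This is at most $\epsilon^3$ when $K$ is large. Since $nq=\nu T(n)/K$, Lemma 4.1 gives achievability with $\delta=\delta_0\nu/K$.

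### 7.2 Converse

Willie computes

$$
Z=\int_0^n(R_{t-}\wedge y)(\chi_t\,dt-dQ_t),\qquad S_t=\int_0^t(R_s\wedge y)^2ds .
$$

Given a constant $\beta\ge1$, he accepts $H_0$ if and only if $S_n\le\beta y^2$ and $Z\le\beta y$.

*False alarms.* Under $H_0$, $Z$ is the terminal value of a centered martingale. Lemma 6.2 and (8) give $\mathbb E_0Z^2\le\mathbb E_0S_n\le Cy^2$. The false alarm probability is therefore at most $C/\beta$.

*Drift under $H_1$.* Fix any policy. Then $Z=M_n+\Delta$, where

$$
M_t=\int_0^t(R_{s-}\wedge y)\big(\chi_s\mathbf 1\{A_s=0\}ds-dQ_s\big),\qquad
\Delta=\int_0^n(R_t\wedge y)\chi_t\mathbf 1\{A_t\ge1\}\,dt .
$$

The process $M$ is a martingale with $\langle M\rangle\le S$. Stop it when $S$ first exceeds $\beta y^2$. Chebyshev's inequality gives $\mathbb P_1(S_n\le\beta y^2,\ M_n<-\beta y)\le1/\beta$. Hence

$$
\mathbb P_1(H_0\text{ is accepted and }\Delta>2\beta y)\le1/\beta. \tag{9}
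$$

*Contribution of one job.* Suppose an Alice job enters service on a given server at a stopping time $s$ and stays for a time $\sigma$. From time $s$, run a queue $\tilde N$ that starts empty. It moves up at the points of $\Pi_0$, and down at the points of $\Pi_j$ with $1\le j\le\tilde N\wedge c$. Given $\mathcal F_s$, this queue has law $\hat{\mathbb P}_0$, and $\sigma$ is an independent exponential variable of rate $\nu$. Define $\tilde\chi$ and $\tilde X$ from $\tilde N$.

For $0\le t<\sigma$, Willie holds at most $c$ servers, whatever else Alice does. So whenever the two queues have equal length, each departure from $N$ is also a departure from $\tilde N$. It follows that $N_{s+t}\ge\tilde N_t$. No certificate occurs in $(s,s+\sigma)$, so (2) gives $R_{s+t}\ge\max(1,e^{\tilde X_t})$. If the job ends by time $n$, its service interval thus contributes to $\Delta$ at least

$$
\xi:=y\wedge\int_0^\sigma\big(\max(1,e^{\tilde X_t})\wedge y\big)\tilde\chi_t\,dt .
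$$

We claim that

$$
\mathbb E\xi\ge V(y)/C. \tag{10}
$$

For $\nu\ge1$ this follows from $\xi\ge1\wedge\int_0^\sigma\tilde\chi_tdt$. For $\nu<1$ let $\Phi(x)=\int_0^{x^+\wedge\log y}e^udu$. Then $\Phi\le y$, and $\frac d{dt}\Phi(\tilde X_t)\le(e^{\tilde X_t}\wedge y)\tilde\chi_t$ almost everywhere. Thus $\xi\ge\Phi(\tilde X_\sigma)$, and Lemma 6.1 gives

$$
\mathbb E\xi\ge\int_0^{\log y}e^x\,\hat{\mathbb P}_0(X_\sigma>x)\,dx\ge V(y)/C .
$$

*Summing over jobs.* The Alice jobs run by a fixed server occupy disjoint intervals. The variable $\xi$ of each job is determined when that job ends, and its conditional law at the start of the job is always the same. These variables $\xi_1,\xi_2,\dots$ are therefore iid, once we append independent copies if the server runs only finitely many Alice jobs.

Let $m=\lceil4\beta y/\mathbb E\xi\rceil$. By (8) and (10), $m\le C\beta T(n)$. Since $0\le\xi\le y$, Chebyshev's inequality gives

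$$
\mathbb P_1(\xi_1+\dots+\xi_m\le2\beta y)\le\frac{4my\,\mathbb E\xi}{(m\,\mathbb E\xi)^2}\le\frac1\beta .
$$

If $J_n\ge km$, some server has completed at least $m$ Alice jobs. A union bound over the servers, combined with (9), yields

$$
\mathbb P_1(H_0\text{ is accepted and }J_n\ge km)\le(k+1)/\beta .
$$

Neither the test nor $m$ depends on the policy. Choosing $\beta$ large completes the proof. ∎

## 8 Proof of Proposition 5.2

For $a\ge c$ we have $\gamma=\nu\wedge1$, so $r_*=2$.

Let $a<c$. The function $s\mapsto B(1-s)I(s)$ is continuous and strictly decreasing on $[(1-g)^+,\infty)$. Its value at $s=1$ is $I(1)<1$, so $s_*<1$. Also $s_*>0$. This is clear if $g<1$, and if $g\ge1$ the value at $s=0$ is $B(1)>1$.

If $\nu\ge1$, then $2\nu>s_*$ and $\gamma=1$, as required. For $\nu<1$, note that $z_*-1$ has the sign of $2\nu-(1-g)$, and that $D(1)=B(1-2\nu)I(2\nu)$ whenever $z_*\ge1$.

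* If $2\nu>s_*$, then $z_*>1$ and $D(1)<1$. Hence $\alpha>1$.
* If $2\nu<s_*$, then $z_*<1$ or $D(1)>1$. Hence $\alpha<1$.
* If $2\nu=s_*$, then either $z_*=1$ and $D(1)\le1$, or $z_*>1$ and $D(1)=1$. Hence $\alpha=1$.

This proves the trichotomy, because $\gamma-1/2$ has the sign of $\alpha-1$.

For $k=2$, (6) reads $I(s)=a(a+s)/((a+s)^2+s)$. At $s=1-g=2\sqrt a-a$ we get

$$
B(g)I(1-g)=\frac{2a}{3a+2\sqrt a}<1 .
$$

So $s_*=2\sqrt a-a$, and $\kappa=3/2$ at the critical ratio. ∎

## 9 Proof of Proposition 5.3

We have $(\sqrt c-\sqrt a)^2\to b^2/4$. The case $b=0$ follows, since either $a\ge c$ or $1-g\le s_*<1$.

Let $b>0$ and fix $s>(1-b^2/4)^+$. By (5),

$$
\sqrt a\,\big(B(1-s)-1\big)\to\tfrac b2-\sqrt{\tfrac{b^2}4-1+s}. \tag{11}
$$

Substituting $G_s=t\sqrt a$ in the gamma representation of (6) gives

$$
\sqrt a\,\Big(\frac1{I(s)}-1\Big)=\frac{\int_0^\infty t^s\psi(t)\,dt}{\int_0^\infty t^{s-1}\psi(t)\,dt},\qquad \psi(t)=\Big(1+\frac t{\sqrt a}\Big)^ce^{-t\sqrt a}. \tag{12}
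$$

Pointwise, $\psi(t)\to e^{bt-t^2/2}$. The inequality $\log(1+u)\le u-u^2/(2+2u)$ for $u\ge0$ gives

$$
\log\psi(t)\le\frac{c-a}{\sqrt a}\,t-\frac{t^2}{2+2t/\sqrt a}.
$$

Hence $e^t\psi(t)$ is bounded, uniformly for large $k$. By dominated convergence, (12) tends to $m_b(s)$.

The limit in (11) strictly decreases in $s$. The mean $m_b(s)$ increases in both $s$ and $b$, because the densities have monotone likelihood ratios. Comparing (11) with (12), we see that eventually $s_*\le s$ if $s>s(b)$, and eventually $s_*>s$ if $(1-b^2/4)^+<s<s(b)$. Together with $s_*\ge(1-g)^+$, this proves $s_*\to s(b)$.

The limit in (11) vanishes at $s=1$, so $s(b)<1$. The bound $s(b)\ge1-b^2/4$ gives positivity for $b<2$, and the limit as $b\to0$. For $b\ge2$, the limit in (11) stays bounded away from zero as $s\downarrow0$ while $m_b(s)\to0$, so again $s(b)>0$. Finally, for fixed $s\in(0,1)$ and $b\ge2$, the limit in (11) is at most $2/b$. Hence $s(b)\to0$ as $b\to\infty$. ∎

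## 10 A Warden Who Only Counts

With one FIFO server, the path of $N$ tells Willie which job leaves at each departure. With several servers it does not, and he can no longer recognize certificates from $N$ alone.

**Proposition 10.1.** *Replace Assumption 4 by the assumption that Willie sees only $(N_t)_{t\le n}$. If $\mu_1<2k\mu_2$, then IWE achieves the order $\sqrt n$ at every load $a<k$.*

*Proof.* The equations for $L^0$ and $L^1$ in Lemma 4.2 still hold between departures. Now $L^1$ is multiplied by $c/k$ at each departure from a state $N\ge k$, and these departures have $\mathbb P_0$-intensity $k\chi_t$. Again $d\langle L\rangle\le L^2p^2dt$, so (4) applies.

The odds $O=L^1/L^0\ge p$ are multiplied by $c/k$ at these departures, and satisfy $O'\le q+(\chi-\nu+q)O$ between them. Put $v(t)=\mathbb E_0O_t^2$. Since $2+k\big((c/k)^2-1\big)=1/k$,

$$
v'\le2q\sqrt v-(2\nu-2q-1/k)\,v,\qquad v(0)=0 .
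$$

As $2\nu>1/k$, this gives $v\le Cq^2$ for small $q$. Take $q=1/(K\sqrt n)$ with $K$ large, and apply (4) and Lemma 4.1. ∎

Thus, for $k-1<a<k$ and $2<\mu_1/\mu_2<2k$, knowing which job has left lets Willie reduce Alice from at least $\sqrt n$ jobs to $n^{\mu_2/\mu_1}$, in order of magnitude.

## 11 Concluding remarks

We have found the order of the covert throughput in every stable M/M/$k$ FIFO queue with $k\ge2$, for exponential Alice jobs and all causal policies. Past the critical ratio, the exponent exceeds its single-server value exactly when Willie's queue would remain stable with one server fewer. Inserting single jobs into an empty system is always optimal up to a constant factor.

We have not determined the optimal constants, and Proposition 10.1 has no matching converse here. Non-exponential service times would require a different argument, since the age of a running job then tells Alice something about its remaining length.

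## Appendix A: Proof of Lemma 6.1

Suppose first that $a>c$. Since $X_\sigma\le(1-\nu)\sigma$, we have $\hat{\mathbb P}_i(X_\sigma>x)\le e^{-\alpha x}$. The M/M/$c$ queue is transient, so with positive $\hat{\mathbb P}_0$-probability $N_t\ge k$ for all $t\ge1$. On that event $X_\sigma\ge(1-\nu)\sigma-1$, which gives the lower bound.

From now on $a\le c$. When $a=c$ we have $\alpha=z_*$ and $D(z_*)<1$. We use the following Tauberian theorem.

**Theorem (Delange [3]).** *Let $\Psi$ be nonnegative and nondecreasing on $[0,\infty)$. Suppose that its Laplace transform converges for $\operatorname{Re}u>\alpha>0$ and extends holomorphically to every point of $\operatorname{Re}u=\alpha$ other than $\alpha$. Suppose that, for $u$ near $\alpha$ with $\operatorname{Re}u>\alpha$, the transform equals $(u-\alpha)^{-\omega}G(u)+G_1(u)$. Here $\omega>0$, the functions $G,G_1$ are holomorphic at $\alpha$, and $G(\alpha)\ne0$. Then $\Psi(x)\sim G(\alpha)e^{\alpha x}x^{\omega-1}/\Gamma(\omega)$ as $x\to\infty$.*

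**Step 1: the transform.** Let

$$
F_i(z)=\hat{\mathbb E}_ie^{zX_\sigma}=\nu\,\hat{\mathbb E}_i\int_0^\infty e^{zX_t-\nu t}dt .
$$

Write $s=\nu(1+z)$, $w=z-s$, $B=B(w)$ and $I=I(s)$. The exponent $zX_t-\nu t$ has slope $w$ while $N\ge k$, and slope $-s$ otherwise. A passage from $k$ to $c$ and a passage from $c$ to $k$ contribute, respectively,

$$
U=\nu\frac{B-1}w=\frac{\nu B}{c-aB},\qquad W=\nu\frac{1-I}s .
$$

The second form of $U$ comes from the identity $wB=(B-1)(c-aB)$, and also covers $w=0$.

For real $0\le z<\alpha$ we have $BI=D(z)<1$. Summing over successive passages gives

$$
F_k=\frac{U+BW}{1-BI},\qquad F_c=W+IF_k,\qquad F_0=\nu\frac{1-I_0}s+I_0F_k, \tag{13}
$$

where $I_0=I_0(s)$ is the Laplace transform of the passage time from $0$ to $k$. Likewise $F_{c+d}=U(1+B+\dots+B^{d-1})+B^dF_c$. So the initial law $\pi(c+d)=(1-\theta)\theta^d$, $d\ge0$, has transform

$$
F_\pi=\frac{\theta U+(1-\theta)F_c}{1-\theta B}. \tag{14}
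$$

Below, $F$ denotes either $F_0$ or $F_\pi$.

**Step 2: the singularities.** Formula (5) extends $B$ holomorphically to $\mathbb C\setminus[g,\infty)$, and the extension equals $\hat{\mathbb E}e^{w\tau}$ for $\operatorname{Re}w\le g$. Let $z$ be nonreal with $0<\operatorname{Re}z\le\alpha$. Since $\tau$ has a density, $|B(w)|<B(\operatorname{Re}w)\le\sqrt{c/a}$. Therefore $|BI|<1$, $|aB|<c$ and $|\theta B|<1$. The same three inequalities hold for real $z\in(0,\alpha)$.

Thus (13) and (14) hold throughout the strip $0<\operatorname{Re}z<\alpha$. They also extend $F$ holomorphically to every point of $\operatorname{Re}z=\alpha$ other than $\alpha$.

We claim that near $\alpha$,

$$
F(z)=(\alpha-z)^{\kappa-1}G(z)+G_1(z), \tag{15}
$$

with $G,G_1$ holomorphic at $\alpha$ and $G(\alpha)\neq0$.

If $D(z_*)>1$, then $B$ is holomorphic at $z=\alpha$, and $D'(\alpha)>0$ by convexity. The numerator of $F_k$ is positive, so $F$ has a simple pole. This is (15) with $\kappa=0$.

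Otherwise $\alpha=z_*$. Put $v=\sqrt{\alpha-z}$, so that $g-w=(1-\nu)v^2$. By (5), $B$ is holomorphic in $v$ near $0$, with

$$
B=\sqrt{c/a}-b_1v+O(v^2),\qquad b_1>0 .
$$

The quantities $s,I,I_0,W$ are holomorphic in $v^2$. There are three cases.

* If $a<c$ and $D(\alpha)<1$, no denominator in (13) or (14) vanishes at $v=0$, and $U$ is finite. At fixed $s$, both formulas for $F$ have a strictly positive derivative in $B$. So $F$ is holomorphic in $v$, with a nonzero linear term.
* If $a<c$ and $D(\alpha)=1$, then $1-BI$ has a simple zero in $v$. So $F$ has a simple pole in $v$.
* If $a=c$, then $c-aB$ has a simple zero in $v$, while $1-BI$ and $1-\theta B$ do not vanish. Since $F$ is affine in $U$ with a positive coefficient, it has a simple pole in $v$.

Separating odd and even powers of $v$ gives (15), with $\kappa=3/2$ in the first case and $\kappa=1/2$ in the other two.

**Step 3: inversion.** For either initial law, set $H(x)=\hat{\mathbb E}[e^{2\alpha X_\sigma};X_\sigma\le x]$. For $\alpha<\operatorname{Re}u<2\alpha$,

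$$
\int_0^\infty e^{-ux}H(x)\,dx=\frac1u\Big(F(2\alpha-u)+\hat{\mathbb E}\big[e^{2\alpha X_\sigma}-e^{(2\alpha-u)X_\sigma};\,X_\sigma<0\big]\Big).
$$

The last expectation is holomorphic for $\operatorname{Re}u<2\alpha$. Differentiating in $u$ and using (15), we see that $\Psi(x)=xH(x)$ satisfies the hypotheses of Delange's theorem with $\omega=2-\kappa>0$. The leading coefficient is nonzero because $\kappa\ne1$. Hence $H(x)\sim C_1e^{\alpha x}x^{-\kappa}$ for some $C_1>0$. Integration by parts now gives

$$
\hat{\mathbb P}(X_\sigma>x)=-e^{-2\alpha x}H(x)+2\alpha\int_x^\infty e^{-2\alpha t}H(t)\,dt\sim C_1e^{-\alpha x}x^{-\kappa}.
$$

For the initial state $0$, this proves the lower bound of the lemma. For $i\ge c$, the upper bound follows from $\hat{\mathbb P}_i\le\hat{\mathbb P}_\pi/\pi(i)$. For $i<c$ it follows from the case $i=c$, because queues driven by the same Poisson processes stay ordered. ∎

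## Appendix B: Proof of Lemma 6.2

Equation (2) reads $R'=\chi R-\nu(R-1)$, so on any given path $R$ is nonincreasing in $\nu$. For $\nu=3/4$ we have $\gamma\ge3/4$, and $V$ is bounded. The case $\nu\ge1$ therefore follows from the case $\nu=3/4$. Assume from now on that $\nu<1$, so that $|X'|\le1$.

**Step 1: choice of $\theta$.** The number $\theta_0=1\wedge\sqrt{a/c}$ exceeds $a/k$, and $a(\theta_0^{-1}-1)+c(\theta_0-1)\le0$. Fix $\theta\in(a/k,\theta_0)$ such that

$$
a(\theta^{-1}-1)+c(\theta-1)\le\nu/2 .
$$

The M/M/$c$ generator then maps the function $\theta^{-i}$ to at most $(\nu/2)\theta^{-i}+C$. Hence

$$
\hat{\mathbb E}_i\,\theta^{-N_t}\le Ce^{\nu t/2}\theta^{-i}. \tag{16}
$$

Let $\mathbb P_*$ be the law of the stationary M/M/$k$ queue on the whole time axis, without Alice. Since $\theta>a/k$, we have $\mathbb E_*\theta^{-N_0}<\infty$. On $[0,\infty)$, the law $\mathbb P_0$ is $\mathbb P_*$ conditioned on $N_0=0$. So $\mathbb E_0\le C\,\mathbb E_*$ for nonnegative variables.

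**Step 2: change of measure.** In the M/M/$k$ queue, departures other than certificates occur at rate $N\wedge c$. This queue, killed at its first certificate, is thus the M/M/$c$ queue killed at rate $\chi$. For any nonnegative functional $\Xi$ of $(N_s)_{0\le s\le t}$, it follows that

$$
\mathbb E_*\big[\Xi\,e^{X_t};\ \text{no certificate in }(0,t]\ \big|\ N_0=i\big]=e^{-\nu t}\,\hat{\mathbb E}_i\,\Xi. \tag{17}
$$

Let $Y_l=e^{X_l}\mathbf 1\{\text{no certificate in }(0,l]\}$ and $\eta=(\alpha\wedge1)/2$. By (16) and (17), $\mathbb E_*[Y_l\theta^{-N_l}]\le Ce^{-\nu l/2}$. Hölder's inequality then gives $\mathbb E_*[Y_l^\eta\theta^{-N_l}]\le Ce^{-\eta\nu l/2}$. Therefore

$$
\sum_{l\ge0}\mathbb E_*\big[(Y_l+Y_l^\eta)\,\theta^{-N_l}\big]<\infty. \tag{18}
$$

**Step 3: a truncated first moment.** Let $f(x)=x\wedge(y^{1-\eta}x^\eta)$. This function increases, and $f(ex)\le ef(x)$. Comparing the sum below with an integral and applying Lemma 6.1, we get

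$$
\begin{aligned}
\sum_{j\ge0}e^{-\nu j}\,\hat{\mathbb E}_if(e^{X_j})
&\le C\,\hat{\mathbb E}_if(e^{X_\sigma})\\
&\le C\theta^{-i}\Big(1+V(y)+y^{1-\eta}\int_{\log y}^\infty e^{\eta x}\varphi(x)\,dx\Big)\\
&\le C\theta^{-i}V(y).
\end{aligned} \tag{19}
$$

In the last line, the term with the integral is at most $Cy\varphi(\log y)$ because $\eta<\alpha$, and (7) applies.

**Step 4: the second moment.** Fix $t$. For integers $j\ge0$ put

$$
\ell_j=e^{X_t-X_{t-j}}\,\mathbf 1\{\text{no certificate in }(t-j,t]\}.
$$

Every $s\in[\zeta,t]$ is within distance $1$ of a point $t-j\in[s,t]$. So (3) gives $R_t\le2e\sum_{0\le j\le t}\ell_j$. Consequently

$$
\mathbb E_0(R_t\wedge y)^2\le C\,\mathbb E_*\Big(\sum_{j\ge0}(\ell_j\wedge y)\Big)^2\le C\sum_{j,l\ge0}\mathbb E_*\big[\ell_j(\ell_{j+l}\wedge y)\big].
$$

We have $\ell_{j+l}=\ell_jY$, where $Y$ is the variable $Y_l$ shifted to the interval $(t-j-l,t-j]$. For all $x,Y\ge0$, the quantity $(xY)\wedge y$ is at most $xY$ and at most $y^{1-\eta}(xY)^\eta$. It is therefore at most $(Y+Y^\eta)f(x)$. The Markov property at time $t-j$, stationarity and (17) now give

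$$
\mathbb E_*\big[\ell_j(\ell_{j+l}\wedge y)\big]\le\mathbb E_*\Big[(Y_l+Y_l^\eta)\;e^{-\nu j}\,\hat{\mathbb E}_{N_l}f(e^{X_j})\Big].
$$

Summing over $j$ with (19), and then over $l$ with (18), yields $\mathbb E_0(R_t\wedge y)^2\le CV(y)$. ∎
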